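# Exponentially Accurate Approximation of Gaussian Latent Factors by Binary Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for clustering high-dimensional binary data often place a latent layer between the class label and the $p$ responses. This layer is usually Gaussian. The BLIP model of Zhou, Gu and Dunson instead uses $q$ binary attributes that are independent within each class. We ask how much expressive power this choice gives up. We show that $\frac k2\log_2p+O(\log(1/\varepsilon))$ attributes reproduce a $k$-dimensional Gaussian layer to total variation error $\varepsilon$, with the classes unchanged. The first term is necessary even for arbitrarily dependent attributes. The proof rests on a result of independent interest: a weighted sum of $q$ independent Bernoulli variables can be within $e^{-cq}$ of the normal law in Kolmogorov distance, which is optimal up to the constant $c$. We also find a phase transition. If all attribute probabilities lie in $[a,1-a]$, the best error has order $1/q$ for $a>(3-\sqrt3)/6$, and decays faster than every power of $q$ for $a<(3-\sqrt3)/6$.

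## 1 Introduction

Dependence among many binary responses is commonly explained by a few continuous latent factors. In ecology, these represent unmeasured environmental gradients that drive the co-occurrence of species (Ovaskainen and Abrego, 2020). In clustering, a mixture of Gaussians on the factors reduces the dimension in which clusters are sought (Cagnone and Viroli, 2012; Chandra et al., 2023).

Zhou et al. (2025) propose a discrete alternative, BLIP, whose latent layer consists of binary attributes that are independent given the class. They expect to lose some accuracy in exchange for interpretability. On bird occurrence data, however, five attributes predict almost as well as a continuous factor model. This raises a question of approximation: **how many conditionally independent binary attributes are needed to replace a Gaussian layer?**

Discrete approximation of a latent distribution is well understood when support points and masses can be chosen freely. See Lindsay et al. (1991) for the Rasch model and Ma et al. (2024) for Gaussian mixtures. Within a class of BLIP, each logit is an affine function of independent Bernoulli variables, so its $2^q$ support points and masses are governed by only $2q+1$ parameters. By the decomposition theorem of Cramér (1936), such a sum is never exactly normal, even with infinitely many terms. Equal weights give an error of order $q^{-1/2}$. Klartag and Sodin (2012) showed that generic weights improve this to $1/q$, the best rate for such sums that we know of in the literature. Rates of this kind suggest that independence makes accuracy polynomially expensive.

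We show that the cost is logarithmic. When weights and success probabilities are designed together, the error is exponentially small in $q$, as it would be for unrestricted distributions on $2^q$ points. This determines the number of attributes that BLIP needs: to first order when $\varepsilon=p^{-o(1)}$, and up to a constant factor when $\varepsilon$ is a power of $p$. Some attributes must be rare or very common. We identify the exact prevalence, about $21.13\%$, at which the rate $1/q$ ceases to be a barrier.

Several ingredients come from earlier work. Infinitely many Bernoulli variables with equally spaced log odds add up, after centering, to a discrete normal variable (Kemp, 1997), and Nair and Hinton (2010) used equally spaced offsets to build rectified units from binary ones. Generic weights are used to remove lattice effects by Klartag and Sodin (2012); see also Angst and Poly (2017). Replacing a continuous mass by zeros of an entire function is a classical device (Yulmukhametov, 1985). The new step is a fixed point construction with slowly varying weights, which attains error $e^{-cV}$ with $O(V)$ terms.

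Section 2 introduces the two models. Section 3 gives the results for BLIP, and Section 4 gives the underlying results for Bernoulli sums. Section 5 discusses limitations and open questions. Appendix A explains the ideas, and Appendices B–D contain the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$, and $\operatorname{logistic}(s)=e^s/(1+e^s)$, with inverse $\operatorname{logit}$. Total variation and Kolmogorov distances are $d_{TV}$ and $d_K$. The positive constants $c,C$ may change from line to line.

## 2 Model Formulation

Both models draw a class $z\in[d]$ from the same multinomial logistic regression on covariates $\mathbf x$. They differ in the law of $\mathbf y\in\{0,1\}^p$ given $z$. The *Gaussian model* has $k$ factors and sets
$$
\mathbf u\mid z=h\sim N(\boldsymbol\mu_h,\mathbf I_k),\qquad
y_i\mid\mathbf u\overset{ind}\sim\mathrm{Bernoulli}\big(\operatorname{logistic}(\lambda_{i,0}+\boldsymbol\lambda_i^\top\mathbf u)\big).
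$$
BLIP with $q\ge1$ attributes sets
$$
w_j\mid z=h\overset{ind}\sim\mathrm{Bernoulli}(\alpha_{j,h}),\qquad
y_i\mid\mathbf w\overset{ind}\sim\mathrm{Bernoulli}\big(\operatorname{logistic}(\beta_{i,0}+\boldsymbol\beta_i^\top\mathbf w)\big).
$$
We have absorbed the edge indicators of Zhou et al. (2025) into $\boldsymbol\beta_i$. The loadings are shared by all classes, which differ only in their *prevalences* $\alpha_{j,h}\in(0,1)$. Let $P_h$ and $Q_h$ be the laws of $\mathbf y$ given $z=h$ under the Gaussian model and BLIP, respectively.

**Assumption 2.1.** For some $M\ge1$, all of $|\lambda_{i,0}|$, $\|\boldsymbol\lambda_i\|$ and $\|\boldsymbol\mu_h\|$ are at most $M$, and $p^{-1}\sum_i\boldsymbol\lambda_i\boldsymbol\lambda_i^\top\succeq M^{-1}\mathbf I_k$.

The last condition says that the responses measure every factor. It is used only for lower bounds.

**Definition 2.2.** For $0\le a\le1/2$, let $q_a(\varepsilon)$ be the least $q$ for which some BLIP model with all prevalences in $[a,1-a]$ satisfies $\max_h d_{TV}(P_h,Q_h)\le\varepsilon$. It is infinite if there is no such $q$.

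The comparison is made class by class, so BLIP cannot improve its fit by splitting a Gaussian cluster into artificial classes. Its loadings are unrestricted.

## 3 Theoretical Properties

In this section, Assumption 2.1 holds and $0<\varepsilon\le1/2$. Constants may depend on $k$, $M$ and, where they appear, $a$ and $r$. They do not depend on $p$, $d$ or $\varepsilon$.

### 3.1 The Number of Attributes

**Theorem 3.1.** We have
$$
\frac k2\log_2p-C\ \le\ q_0(\varepsilon)\ \le\ \frac k2\log_2p+C\log\frac1\varepsilon .
$$
The lower bound holds even if each $Q_h$ may be an arbitrary mixture of $2^q$ product laws.

The proof is in Appendix D. The responses locate each factor to accuracy about $p^{-1/2}$, and the first term counts the bits needed at that resolution. Conditional independence, additive logits and shared loadings together cost only $O(\log(1/\varepsilon))$ further attributes. In particular, $q_0(\varepsilon)\sim\frac k2\log_2p$ when $\varepsilon=p^{-o(1)}$, and $q_0(p^{-r})\asymp\log p$ for each $r>0$.

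Taking $\varepsilon=N^{-2}$ and using subadditivity of total variation gives the following.

**Corollary 3.2.** For every $N\ge2$, some BLIP model with at most $\frac k2\log_2p+C\log N$ attributes generates $N$ independent copies of $(\mathbf x,z,\mathbf y)$ whose joint law is within total variation $1/N$ of their law under the Gaussian model.

Every test between these two models therefore has power at most its size plus $1/N$, even if the class labels are revealed.

### 3.2 A Critical Prevalence

One might wish to exclude attributes that are rarely present, or rarely absent, within a class. Let
$$
a_*=\frac{3-\sqrt3}6\approx0.2113,\qquad\text{so that}\quad a_*(1-a_*)=\frac16 .
$$

**Theorem 3.3.**

(i) If $a<a_*$, then $q_a(\varepsilon)\le\frac k2\log_2p+C\varepsilon^{-1/r}$ for every $r>0$.

(ii) If $a>a_*$, then $q_a(\varepsilon)\ge c\min\{\varepsilon^{-1},p^{1/8}\}$.

The proof is also in Appendix D. For example, accuracy $p^{-1/8}$ takes $O(\log p)$ unrestricted attributes. It takes at least $cp^{1/8}$ attributes if all prevalences lie between $1/4$ and $3/4$.

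## 4 Limiting Behavior of Bernoulli Sums

The results above reduce to a problem in one dimension. A *Bernoulli sum* is a variable $X=b_0+\sum_{j=1}^qb_jw_j$ with real weights $b_j$ and independent $w_j\sim\mathrm{Bernoulli}(\alpha_j)$. Since BLIP shares its loadings across classes, one set of weights must serve a range of means.

**Definition 4.1.** For $M\ge0$, let
$$
\Delta_a(q,M)=\inf_{b_0,\dots,b_q}\ \sup_{|\mu|\le M}\ \inf_{\alpha_1,\dots,\alpha_q\in[a,1-a]\cap(0,1)}d_K\big(X,N(\mu,1)\big).
$$

Thus $\Delta_a(q,0)$ is the best possible error of normal approximation with $q$ terms.

**Theorem 4.2.** There are absolute constants $c,C>0$ such that, for all $q\ge1$ and $0\le M\le c\sqrt q$,
$$
2^{-q-1}\le\Delta_0(q,M)\le Ce^{-cq}.
$$

**Theorem 4.3.**

(i) If $a<a_*$, then $\Delta_a(q,M)=O(q^{-r})$ as $q\to\infty$, for all fixed $r$ and $M$.

(ii) If $a_*<a\le1/2$, then $\Delta_a(q,0)\asymp1/q$.

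The proofs are in Appendices B and C. The upper bound in Theorem 4.3(ii) is due to Klartag and Sodin (2012). The value $a_*$ is where the fourth cumulant of a Bernoulli variable changes sign. Part (i) shows that no higher cumulant creates a further barrier.

## 5 Discussion

A Gaussian layer can be replaced by logarithmically many conditionally independent attributes without changing the classes. This supports BLIP as a flexible model. It also shows that good fit alone is not evidence that the underlying traits are discrete. Our approximating loading matrices have rank at most $k$ and repeated support patterns, so they lie outside the identifiability conditions of Zhou et al. (2025).

The results concern approximation, and do not describe what a posterior distribution selects. The construction is not algorithmic, its constants are not optimized, and covariates act only through the class. The best exponent in Theorem 4.2 remains open, as does the exact rate for fixed $0<a\le a_*$.

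---

## A Intuition behind the Theorems

Let
$$
\kappa(s)=\frac1{4\cosh^2(s/2)}
$$
be the logistic density. It has period $2\pi\mathrm i$ and double poles at the odd multiples of $\pi\mathrm i$. Away from these poles, $\kappa$ and $\kappa'$ are $O(e^{-|\operatorname{Re}s|})$. A Bernoulli term with weight $b$ and log odds $-b\chi$ contributes $b^2\kappa(b(\zeta-\chi))$ to the second derivative of the cumulant generating function at $\zeta$. To imitate a normal law with variance $V$, we must make a sum of these bumps nearly equal to $V$ around $\zeta=0$.

With $b=1$ and centers $\chi$ spaced $1/V$ apart, the sum is exponentially flat. However, truncating it with error $e^{-V}$ leaves about $V^2$ terms. We therefore let the bumps become narrower and taller away from the origin. A change of variable $\zeta=Z(s)$ with $Z'=H$ gives every bump width about one. The number of bumps needed per unit of $s$ is then $VH(s)^2$, and this totals $O(V)$ if $H$ decays suitably.

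Varying the widths creates errors that are only a small multiple of $V$, far from exponentially small. To remove them, we construct a family of holomorphic functions $A$ that are all exponentially close to $1$ near the origin. We assign one Bernoulli term to each conjugate pair of zeros of $A$. A fixed point theorem then selects a member of the family for which the bumps add up *exactly* to $V$ plus the second derivative of $\log A$ in $\zeta$.

## B Exponential Normal Approximation

### B.1 Preliminaries

We use Esseen's inequality (Feller, 1971, Section XVI.3). If $X$ and $N(\mu,\sigma^2)$ have characteristic functions $\varphi$ and $\varphi_0$, then for all $T>0$,
$$
d_K\big(X,N(\mu,\sigma^2)\big)\le C\int_0^T\frac{|\varphi(t)-\varphi_0(t)|}t\,dt+\frac C{\sigma T}.\tag{1}
$$
We also use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

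The characteristic function of a Bernoulli sum satisfies
$$
|\varphi(t)|^2=\prod_j\big(1-4\alpha_j(1-\alpha_j)\sin^2(b_jt/2)\big).\tag{2}
$$
Put $G_\gamma(t)=(1-\frac12\sin^2(\gamma t/2))^{1/2}$. If $\gamma$ is uniform on $[\frac14,\frac12]$ and $t\ge1$, then $\gamma t/2$ is uniform on an interval of length at least $1/8$. Hence, uniformly in $t\ge1$ and $r\ge1$,
$$
\mathbb E\,G_\gamma(t)\le1-c,\qquad\mathbb E\,G_\gamma(t)^r\le Cr^{-1/2}.\tag{3}
$$

### B.2 Proof of Theorem 4.2

The main step is to complete a prescribed collection of fair coins to a nearly normal sum.

**Proposition B.1.** There are absolute constants $\eta,c,C>0$ with the following property. Let $V\ge\eta^{-3}$, $n=\lfloor\eta V\rfloor$ and $\gamma_1,\dots,\gamma_n\in[\frac14,\frac12]$. Then there are at most $CV$ pairs $(b_j,\chi_j)\in(0,\infty)\times\mathbb R$ such that, on the complex disc $|\zeta|\le3/2$, every term below is holomorphic and
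$$
\Big|\sum_{l=1}^n\gamma_l^2\kappa(\gamma_l\zeta)+\sum_jb_j^2\kappa\big(b_j(\zeta-\chi_j)\big)-V\Big|\le Ce^{-cV}.
$$

*Proof of Theorem 4.2.* A Bernoulli sum has an atom of mass at least $2^{-q}$, which gives the lower bound.

For the upper bound, use (3) to choose $\gamma_1,\dots,\gamma_n$ with
$$
\int_1^{e^V}\prod_lG_{\gamma_l}(t)\,\frac{dt}t\le V(1-c)^n.\tag{4}
$$
Apply Proposition B.1, and append the pairs $(\gamma_l,0)$ to the list $(b_j,\chi_j)$. For $|\theta|\le1$, give $w_j$ prevalence $\operatorname{logistic}(b_j(\theta-\chi_j))$. Put
$$
Y=\sum_jb_j(w_j-\tfrac12),\qquad\Psi(\zeta)=\sum_j\log\cosh\frac{b_j(\zeta-\chi_j)}2 .
$$
The proposition says that $\Psi''=V+O(e^{-cV})$ on $|\zeta|\le3/2$. For $|t|\le1$, the characteristic function of $Y$ is therefore
$$
e^{\Psi(\theta+\mathrm it)-\Psi(\theta)}=\exp\Big(\mathrm it\big(\Psi'(0)+V\theta\big)-\frac{Vt^2}2+O(|t|e^{-cV})\Big).
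$$
For $t\ge1$, its modulus is at most $\prod_lG_{\gamma_l}(t)$. This follows from (2), because the appended terms have $4\alpha(1-\alpha)=\cosh^{-2}(\gamma_l\theta/2)\ge1/2$.

By (4) and (1) with $T=e^V$, the variable $X=(Y-\Psi'(0))/\sqrt V$ is within $Ce^{-cV}$ of $N(\sqrt V\theta,1)$. Its weights do not depend on $\theta$, and it has at most $CV$ terms. Take $V$ to be a small multiple of $q$, and enlarge $C$ to cover bounded $q$. ∎

### B.3 Proof of Proposition B.1

We write $s=t+\mathrm iv$. The number $\eta$ is a sufficiently small absolute constant. Until it is fixed at the end of the proof, all other constants are absolute and independent of $\eta$.

**Coordinates.** On $|v|<2\pi$, define
$$
H(s)=\frac1{1+\eta^2s^2}+\frac1{\sqrt{\eta V}},\qquad Z(s)=\int_0^sH,\qquad\rho(s)=VH(s)^2 .
$$
Here $|H(s)|\ge\frac12|1+\eta^2s^2|^{-1}$, so $|H'/H|\le C\eta$. Consequently,
$$
H(s')=H(s)e^{O(\eta|s-s'|)},\qquad H(t)\le1+\eta,\qquad\eta^{-1}\le\rho(t)\le4V.\tag{5}
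$$
For real $\tau,\tau'$ with $|\tau'-\tau|\le\eta^{-1}+|\tau|$, we have $H(\tau')\ge H(\tau)/8$. Thus, for real $t,\tau$,
$$
|Z(t)-Z(\tau)|\ge\tfrac18H(\tau)\min\{|t-\tau|,\ \eta^{-1}+|\tau|\}.\tag{6}
$$

**The unknown function.** Let $S=\{|v|<3\pi/2\}$. Let $\mathcal K$ be the set of holomorphic functions $F$ on $S$ that are real on $\mathbb R$ and satisfy
$$
|F(s)-\rho(s)|\le\rho(t)/200 .
$$
This set is nonempty and convex. By Montel's theorem, it is compact in the topology of locally uniform convergence. All estimates below are uniform over $F\in\mathcal K$.

For $|v|<\pi/2$, set
$$
f(s)=\frac1{2\pi}\int_{-\pi}^\pi F(s+\mathrm iv')\,dv',\qquad\Phi(s)=\int_0^sf .
$$
By (5), $|f(s)-\rho(t)|\le\rho(t)/100$. In particular $\operatorname{Re}f>0$, so $\Phi$ is injective, and it restricts to an increasing bijection of $\mathbb R$. Define real numbers $\tau_j$ by $\Phi(\tau_j)=j+\frac12$ for $j\in\mathbb Z$. Then
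$$
\operatorname{card}\{j:\tau\le\tau_j\le\tau+1\}\le C\rho(\tau).\tag{7}
$$

For $\pi/2<v<3\pi/2$, put
$$
\xi(s)=\Phi(s-\pi\mathrm i),\qquad B(s)=e^{-2\pi\mathrm i\xi(s)},\qquad D_j=\{s:|\xi(s)-j-\tfrac12|<\tfrac14\}.
$$
These definitions give
$$
\log|B(s)|=2\pi(v-\pi)\rho(t)\,\vartheta(s),\qquad\vartheta(s)\in[0.99,1.01],\tag{8}
$$
and
$$
(\log B)'=O(\rho(t)),\qquad(\log B)''=F(s-2\pi\mathrm i)-F(s).\tag{9}
$$

The first lemma joins $1+B$ to its mirror image while keeping the result close to $1$ along the real axis.

**Lemma B.2.** There is a holomorphic function $A$ on $S$, real on $\mathbb R$ and depending continuously on $F$, with the following properties.

(i) We have $A=1+E$ for $|v|\le3\pi/4$, and $A=1+B+E$ for $v>3\pi/4$. In each region, $E$, $E'$ and $E''$ are $O(e^{-\rho(t)/2})$.

(ii) The zeros of $A$ are simple. They are points $s_j$, $j\in\mathbb Z$, and their conjugates, where $|\xi(s_j)-j-\frac12|<\frac18$ and $s_j=\tau_j+\pi\mathrm i+O(\eta)$.

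(iii) Each $D_j$ lies within $O(\eta)$ of $\tau_j+\pi\mathrm i$. For $v>3\pi/4$ and $s\notin\bigcup_jD_j$, we have $|A|\ge c(1+|B|)$.

**The Bernoulli terms.** Define real $b_j,\chi_j$ by $Z(s_j)=\chi_j+\pi\mathrm i/b_j$. By (5),
$$
b_j=\frac{1+O(\eta)}{H(\tau_j)}>0,\qquad\chi_j=Z(\tau_j)+O(\eta)H(\tau_j).\tag{10}
$$
Let $\mathcal Dg=g''-(H'/H)g'$, so that $\mathcal D(g\circ Z)=H^2\,(g''\circ Z)$. Set
$$
\ell_j(s)=b_j(Z(s)-\chi_j),\qquad K_j=H^2b_j^2\kappa(\ell_j)=\mathcal D\log\cosh(\ell_j/2),
$$
$$
T_F=\sum_{j\in\mathbb Z}K_j-\mathcal D\log A .
$$

**Lemma B.3.**

(i) If $s\in S$ and $|t-\tau_j|>\eta^{-1/4}$, then
$$
|K_j(s)|\le C\frac{\rho(t)}{\rho(\tau_j)}\Big(e^{-c|t-\tau_j|}+e^{-c/\eta-c|\tau_j|}\Big).\tag{11}
$$

(ii) The function $T_F$ is holomorphic on $S$, is real on $\mathbb R$, and depends continuously on $F$. Moreover, $|T_F(s)-F(s)|\le C\eta^{1/2}\rho(t)$ on $S$.

*Proof of Proposition B.1.* Let $R(s)=H(s)^2\sum_l\gamma_l^2\kappa(\gamma_lZ(s))$. On $S$, (5) gives $|\operatorname{Im}\gamma_lZ(s)|\le0.8\pi$. Hence $R$ is holomorphic, and $|R(s)|\le CnH(t)^2\le C\eta\rho(t)$.

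By Lemma B.3(ii), we may now fix $\eta$ so small that
$$
F\longmapsto\rho-R-(T_F-F)
$$
maps $\mathcal K$ continuously into itself. At a fixed point we have $T_F+R=\rho$, that is,
$$
R+\sum_{j\in\mathbb Z}K_j=VH^2+\mathcal D\log A.\tag{12}
$$

On $|s|\le2$ we have $H=1+O(\eta)$. So $Z$ is injective there, and its image contains the disc $|\zeta|\le7/4$. By Lemma B.2(i), the function $g=\log A\circ Z^{-1}$ is $O(e^{-V/3})$ on this disc. Dividing (12) by $H^2$ and applying Cauchy's estimate gives, for $|\zeta|\le3/2$,
$$
\sum_l\gamma_l^2\kappa(\gamma_l\zeta)+\sum_{j\in\mathbb Z}b_j^2\kappa\big(b_j(\zeta-\chi_j)\big)=V+g''(\zeta)=V+O(e^{-V/3}).
$$
Each term is holomorphic here, since the proof of Lemma B.3 shows that the only poles of $K_j$ in $S$ are $s_j$ and $\bar s_j$.

Discard the terms with $|\tau_j|>V$. By (7) and (11), this changes the sum by $O(Ve^{-cV})$. By (7), the number of remaining terms is at most
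$$
CV\int_{-V-1}^{V+1}H(\tau)^2\,d\tau\le\frac{CV}\eta .
$$
Since $\eta$ is fixed, this proves the proposition. ∎

### B.4 Proofs of Auxiliary Lemmas for Proposition B.1

*Proof of Lemma B.2.* For $r\in\{3\pi/5,4\pi/5\}$ and $v\ne r$, define
$$
J_r(s)=\frac{e^{-\rho(s)}}{2\pi\mathrm i}\int_{\mathbb R+\mathrm ir}B(\omega)e^{\rho(\omega)}\,\frac{e^{-(\omega-s)^2}}{\omega-s}\,d\omega,
$$
integrating from left to right. By (8), $|Be^\rho|\le1$ on both lines. Thus $J_r$ is holomorphic off its line, throughout $|v|<2\pi$. At points of $S$ with $|v-r|\ge1/10$, Cauchy's estimates show that $J_r$ and its first two derivatives are $O(e^{-\rho(t)/2})$.

Between the two lines, the residue theorem gives $J_{3\pi/5}-J_{4\pi/5}=B$. Therefore
$$
U(s)=\begin{cases}-J_{4\pi/5}(s),&v<4\pi/5,\\ B(s)-J_{3\pi/5}(s),&v>3\pi/5\end{cases}
$$
is well defined and holomorphic on $S$. Put $A(s)=1+U(s)+\overline{U(\bar s)}$. This function is real on $\mathbb R$ and satisfies (i). It depends continuously on $F$ by dominated convergence.

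On the disc of radius $2/\rho(\tau_j)\le2\eta$ about $\tau_j$, we have $|f-\rho(\tau_j)|\le\rho(\tau_j)/50$. By Rouché's theorem, the image of this disc under $\Phi$ contains the unit disc about $j+\frac12$. Since $\Phi$ is injective, $\xi$ is a conformal coordinate on a neighborhood of $\overline{D_j}$, and $D_j$ lies within $2\eta$ of $\tau_j+\pi\mathrm i$.

Whenever $\xi$ has distance at least $1/8$ from $\mathbb Z+\frac12$, we have
$$
|1+e^{-2\pi\mathrm i\xi}|\ge c\big(1+|e^{-2\pi\mathrm i\xi}|\big).
$$
Also $E=O(e^{-1/(2\eta)})$. This proves (iii), and shows that all zeros with $v\ge0$ lie in the discs $|\xi-j-\frac12|<\frac18$. Rouché's theorem gives exactly one zero, counted with multiplicity, in each such disc. This proves (ii). ∎

*Proof of Lemma B.3.* Call $j$ *near* if $|t-\tau_j|\le\eta^{-1/4}$, and *far* otherwise. By symmetry, it suffices to consider $v\ge0$.

*Step 1: far terms.* For far $j$, apply (6) in both orders to obtain
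$$
|Z(t)-Z(\tau_j)|\ge\tfrac18\max\{H(t),H(\tau_j)\}.
$$
We also have $\operatorname{Re}Z(s)=Z(t)+O(\eta)H(t)$. Together with (10) and (6), this gives
$$
|\operatorname{Re}\ell_j(s)|\ge\frac{|Z(t)-Z(\tau_j)|}{2H(\tau_j)}\ge c\min\{|t-\tau_j|,\ \eta^{-1}+|\tau_j|\}.
$$
The right side exceeds $1$, so the decay of $\kappa$ proves (11). Grouping the $\tau_j$ into unit intervals and using (7), we find
$$
\sum_{j\text{ far}}|K_j(s)|\le Ce^{-c\eta^{-1/4}}\rho(t)\le C\eta\rho(t).\tag{13}
$$
The same bounds show that the tails of $\sum_jK_j$ vanish uniformly in $F$ and locally uniformly in $s$.

*Step 2: near terms and holomorphy.* Since $\ell_j(s_j)=\pi\mathrm i$, equations (5) and (10) give, for near $j$,
$$
\ell_j'(s)=b_jH(s)=1+O(\eta^{3/4}),\qquad\ell_j(s)=s-\tau_j+O(\eta^{1/2}).\tag{14}
$$
Thus $\ell_j$ is injective on the rectangle where $j$ is near, and $|\operatorname{Im}\ell_j|<2\pi$ there. With Step 1, this shows that the only zeros of $\cosh(\ell_j/2)$ in $S$ are simple zeros at $s_j$ and $\bar s_j$. Near these points, $\cosh(\ell_j/2)/A$ is holomorphic and nonzero. All singularities of $T_F$ are therefore removable. Each summand is real on $\mathbb R$, and hence so is $T_F$.

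*Step 3: a convolution identity.* We claim that
$$
\int_{\mathbb R}\kappa(s-\tau)f(\tau)\,d\tau=F(s)\qquad\text{for }|v|<\pi.\tag{15}
$$
Let $F_1$ be a primitive of $F$, which grows at most linearly. Then
$$
f(\tau)=\frac{F_1(\tau+\pi\mathrm i)-F_1(\tau-\pi\mathrm i)}{2\pi\mathrm i},\qquad\kappa(s\pm\pi\mathrm i)=-\frac1{4\sinh^2(s/2)}.
$$
The left side of (15) is consequently
$$
\frac1{2\pi\mathrm i}\oint\frac{F_1(\omega)}{4\sinh^2((\omega-s)/2)}\,d\omega,
$$
taken counterclockwise around the strip $|\operatorname{Im}\omega|<\pi$. The only pole is at $\omega=s$, with residue $F_1'(s)=F(s)$.

*Step 4: the estimate near the edge of $S$.* Suppose $5\pi/4\le v<3\pi/2$. By (14), each near term satisfies
$$
K_j(s)=\kappa(s-\tau_j)+O\big(\eta^{1/2}e^{-|t-\tau_j|}\big).
$$
By (5) and (7), these errors sum to $O(\eta^{1/2}\rho(t))$, and $\sum_{j\text{ far}}|\kappa(s-\tau_j)|=O(\eta\rho(t))$. With (13), we obtain
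$$
\sum_jK_j(s)=\sum_j\kappa(s-\tau_j)+O(\eta^{1/2}\rho(t)).
$$
The counting function $\lfloor\Phi(\tau)+\frac12\rfloor$ of the $\tau_j$ differs from $\Phi(\tau)$ by at most $1/2$. Integration by parts, the periodicity of $\kappa$ and (15) give
$$
\sum_j\kappa(s-\tau_j)=\int_{\mathbb R}\kappa(s-\tau)f(\tau)\,d\tau+O(1)=F(s-2\pi\mathrm i)+O(1).
$$

In the same region, $|B|\ge e^{4\rho(t)}$ by (8). Write $A=B\{1+(1+E)/B\}$. By (9), the first two derivatives of the logarithm of the second factor are $O(\rho(t)^2e^{-4\rho(t)})=O(1)$. Using (9) again and $|H'/H|\le C\eta$, we get
$$
\mathcal D\log A=F(s-2\pi\mathrm i)-F(s)+O(1+\eta\rho(t)).
$$
Since $1\le\eta\rho(t)$, subtraction gives $T_F-F=O(\eta^{1/2}\rho(t))$ in this region.

*Step 5: the interior.* We first check that $T_F$ is bounded. Let $s\notin\bigcup_jD_j$. Lemma B.2 and (9) give $\mathcal D\log A=O(\rho(t)^2)$. Lemma B.2(ii) and $\xi'=O(\rho)$ give $|s-s_j|\ge c/\rho(t)$ for every $j$. So by (14), each of the $O(\eta^{-1/4}\rho(t))$ near terms is $O(\rho(t)^2)$. Since $\rho(t)\le4V$, these bounds and (13) show that $T_F$ is bounded outside the sets $D_j$. The maximum principle gives the same bound inside them.

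Hence $(T_F-F)/\rho$ is bounded and holomorphic on $S$. It is $O(\eta^{1/2})$ on the lines $v=\pm5\pi/4$ by Step 4. The three lines theorem extends this estimate to the strip between them.

*Step 6: continuity.* Suppose $F_m\to F$ in $\mathcal K$. Then the corresponding functions $\Phi$ and $A$ converge locally uniformly. By Hurwitz's theorem and Lemma B.2(ii), each $s_j$ converges, and so do $b_j$ and $\chi_j$. The uniform tail bound in Step 1 gives $T_{F_m}\to T_F$ pointwise away from the zeros of $A$. These functions are uniformly bounded by Steps 4 and 5, so Vitali's theorem gives locally uniform convergence on $S$. ∎

## C The Critical Prevalence

### C.1 Proof of Theorem 4.3

Let $c_l(\alpha)$ be the $l$th cumulant of a $\mathrm{Bernoulli}(\alpha)$ variable. Below the critical prevalence, any finite list of higher cumulants can be realized.

**Lemma C.1.** Let $a<a_*$ and $m\ge3$. Every vector in $\mathbb R^{m-2}$ is a finite sum of vectors $(b^lc_l(\alpha))_{l=3}^m$ with $b>0$ and $a<\alpha<1-a$.

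*Proof of Theorem 4.3(i).* Fix $m\ge3$. Constants may depend on $m$, $a$ and $M$. For $\gamma_1,\dots,\gamma_{m+3}$ independent and uniform on $[\frac14,\frac12]$, let
$$
I_n=\int_1^{n^m}\prod_lG_{\gamma_l}(t)^n\,\frac{dt}t .
$$
By (3), $\sum_nn^{(m-1)/2}\,\mathbb EI_n<\infty$. We may therefore fix weights $\gamma_l$ for which $I_n=O(n^{-(m-1)/2})$.

Start with fair coins having these weights. By Lemma C.1, we can add finitely many terms with prevalences in $(a,1-a)$ so that the cumulants of orders $3,\dots,m$ vanish. After centering, this block has cumulant generating function $\Psi(\zeta)=\sigma^2\zeta^2/2+O(|\zeta|^{m+1})$ near zero, with $\sigma>0$.

Take $n$ independent copies of the block. For $|\mu|\le M$, put $\theta=\mu/(\sigma\sqrt n)$, and add $b\theta$ to the log odds of every term of weight $b$. For large $n$, all prevalences stay in $(a,1-a)$. For $|t|\le t_0$, with $t_0<1$ a small constant, the log characteristic function of the total is
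$$
n\{\Psi(\theta+\mathrm it)-\Psi(\theta)\}=\mathrm it\mu\sigma\sqrt n-\frac{n\sigma^2t^2}2+O\big(n|t|(|t|+n^{-1/2})^m\big).
$$
The remainder is at most $C+n\sigma^2t^2/4$ in modulus. So this range contributes to (1) at most
$$
C\int_0^{t_0}n(t+n^{-1/2})^me^{-n\sigma^2t^2/4}\,dt=O(n^{-(m-1)/2}).
$$
For $t\ge t_0$, (2) bounds the characteristic function by $\prod_lG_{\gamma_l}(t)^n$. The range $[t_0,1]$ therefore contributes $O(e^{-cn})$, and the range $[1,n^m]$ contributes at most $I_n+O(e^{-cn})$.

Apply (1) with $T=n^m$, and divide the total by $\sigma\sqrt n$. This gives error $O(n^{-(m-1)/2})$ with $O(n)$ terms whose weights do not depend on $\mu$. Since $m$ is arbitrary, the claim follows. ∎

*Proof of Theorem 4.3(ii).* Klartag and Sodin (2012, Theorem 1.1) show that some unit-norm weighted sum of $q$ independent symmetric signs is within $C/q$ of $N(0,1)$ in Kolmogorov distance. This is the upper bound.

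For the lower bound, let $X$ have prevalences in $[a,1-a]$, and let $\delta=d_K(X,N(0,1))$. We may assume that $\delta$ is smaller than a constant depending on $a$. Conditioning on all other terms gives $\mathbb P(|X|\ge|b_j|/2)\ge a>0.2$ for each $j\ge1$. Since $\mathbb P(|X|>2)\le0.05+2\delta$, we have $|b_j|\le4$.

Let $\nu_j=\alpha_j(1-\alpha_j)\ge a(1-a)>1/6$, and let $g(t)=-\log|\varphi(t)|^2$. Expanding (2) gives
$$
g(t)=\sum_{j=1}^q\Big(\nu_jb_j^2t^2+\frac{\nu_j(6\nu_j-1)}{12}b_j^4t^4+O(b_j^6t^6)\Big).
$$
Hence there is $t_0=t_0(a)\le1/2$ such that, for $0<t\le t_0$,
$$
g(t)\le Ct^2\sum_{j=1}^qb_j^2,\qquad g(2t)-4g(t)\ge ct^4\sum_{j=1}^qb_j^4.\tag{16}
$$

Put $D(t)=\varphi(t)-e^{-t^2/2}$. Integrating by parts on $[-\delta^{-1/3},\delta^{-1/3}]$ and bounding the tails shows that $|D(t)|\le C\delta^{2/3}$ for $|t|\le1$. Thus
$$
g(t)=t^2-2e^{t^2/2}\operatorname{Re}D(t)+O(\delta^{4/3}).\tag{17}
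$$
For a smooth compactly supported $\psi$, write $\widehat\psi(x)=\int\psi(t)e^{\mathrm itx}dt$. Fubini's theorem and integration by parts give $|\int\psi D|\le\delta\int|\widehat\psi{}'|$.

Now integrate the second inequality of (16) against a fixed smooth probability density supported in $(t_0/2,t_0)$. The quadratic terms from (17) cancel, and the remaining terms are $O(\delta)$. Therefore $\sum_{j\ge1}b_j^4\le C\delta$. The first inequality of (16), with (17) at $t_0$, gives $\sum_{j\ge1}b_j^2\ge c$. The Cauchy–Schwarz inequality yields $c^2\le Cq\delta$. ∎

### C.2 Proof of the Auxiliary Lemma for Theorem 4.3

*Proof of Lemma C.1.* We first show that every $c_l$ with $l\ge3$ takes both signs on $(a,1-a)$. We have $c_l(\alpha)=\kappa^{(l-2)}(s)$ for $s=\operatorname{logit}\alpha$. The allowed range of $s$ contains a neighborhood of $[-s_*,s_*]$, where $s_*=\log(2+\sqrt3)>1.31$.

For odd $l$, the function $\kappa^{(l-2)}$ is odd, analytic and not identically zero, so it takes both signs. With $\nu=\alpha(1-\alpha)$, we have
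$$
c_4=\nu(1-6\nu),\qquad c_6=\nu(1-30\nu+120\nu^2).
$$
The first changes sign at $\nu=1/6$. The second is negative at $\nu=1/6$ and positive at $\nu=1/4$.

For even $l\ge8$, use the expansion $\kappa(s)=-\sum_{n\text{ odd}}(s-\pi\mathrm in)^{-2}$, where $n$ ranges over both signs. It shows that $\kappa^{(l-2)}(s)$ is a nonzero real multiple of
$$
\sum_{n\text{ odd}}(n+\mathrm is/\pi)^{-l}.
$$
This sum is positive at $s=0$. At $s=\pi\tan(\pi/l)\le\pi\tan(\pi/8)<1.31$, the terms $n=\pm1$ add up to $-2\cos^l(\pi/l)<-1$. The other terms have total modulus at most $2\sum_{n\ge3}n^{-8}<1$. So the sum is negative there.

Let $\mathcal V$ be the set of vectors in the lemma. Suppose a nonzero linear functional with coefficients $e_3,\dots,e_m$ were nonnegative on $\mathcal V$. Take the least $l$ with $e_l\ne0$, divide by $b^l$, and let $b\to0$. This gives $e_lc_l(\alpha)\ge0$ throughout $(a,1-a)$, a contradiction. Hence $\mathcal V$ generates $\mathbb R^{m-2}$ as a convex cone, and so does some finite subset of $\mathcal V$.

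Let $\mathcal S$ be the set of finite sums from $\mathcal V$, including zero. Rounding down coefficients in that finite subset shows that every point is within a fixed distance $L$ of $\mathcal S$.

The derivatives in $b$ of the vectors in $\mathcal V$ span $\mathbb R^{m-2}$, since a functional annihilating them would also annihilate $\mathcal V$. By the inverse function theorem, sums of $m-2$ vectors from $\mathcal V$ cover an open ball. Adding this ball to itself repeatedly, we find an open ball in $\mathcal S$ with some center $\mathbf o$ and radius greater than $L$. For any $\mathbf e\in\mathbb R^{m-2}$, choose $\mathbf s\in\mathcal S$ within $L$ of $\mathbf e-\mathbf o$. Then $\mathbf e-\mathbf s$ lies in the ball, so $\mathbf e\in\mathcal S$. ∎

## D Approximation of the Gaussian Layer

### D.1 Proofs of Theorems 3.1 and 3.3

Two lemmas connect Bernoulli sums with BLIP. Their constants depend only on $k$ and $M$.

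**Lemma D.1.** If $\Delta_a(m,M)<\delta\le1$, then $q_a(C\delta^{1/4})\le k(m+\lceil\frac12\log_2p\rceil)$.

**Lemma D.2.** Let $\varepsilon$ be sufficiently small, $p\ge\varepsilon^{-8}$ and $q\le1/\varepsilon$. If a BLIP model satisfies $d_{TV}(P_1,Q_1)\le\varepsilon$, then for some $i$, the law of $\beta_{i,0}+\boldsymbol\beta_i^\top\mathbf w$ in class $1$ is within Kolmogorov distance $C\varepsilon$ of a nondegenerate normal law.

*Proof of Theorem 3.1.* The upper bound follows from Lemma D.1 and Theorem 4.2, with $m=\lceil C\log(1/\varepsilon)\rceil$.

For the lower bound, let $Q_1$ be a mixture of $2^q$ product laws with $d_{TV}(P_1,Q_1)\le1/2$. Consider the statistic $\mathbf t(\mathbf y)=p^{-1}\sum_i\boldsymbol\lambda_iy_i$. Under any product law, Chebyshev's inequality places it within $2M/\sqrt p$ of its mean with probability at least $15/16$. Under $P_1$, it therefore lies within $2M/\sqrt p$ of one of $2^q$ fixed points with probability at least $7/16$.

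Let $\mathbf m(\mathbf u)=\mathbb E(\mathbf t(\mathbf y)\mid\mathbf u)$, and choose $L=L(k,M)$ with $\mathbb P(\|\mathbf u\|>L)\le1/16$. With probability at least $5/16$, both $\|\mathbf u\|\le L$ and $\mathbf m(\mathbf u)$ is within $4M/\sqrt p$ of one of those points.

On the ball $\|\mathbf u\|\le L$, Assumption 2.1 bounds the Jacobian of $\mathbf m$ from below:
$$
\frac1p\sum_i\kappa(\lambda_{i,0}+\boldsymbol\lambda_i^\top\mathbf u)\,\boldsymbol\lambda_i\boldsymbol\lambda_i^\top\succeq c\,\mathbf I_k .
$$
Hence $\|\mathbf m(\mathbf u)-\mathbf m(\mathbf u')\|\ge c\|\mathbf u-\mathbf u'\|$ on this ball. With probability at least $5/16$, then, $\mathbf u$ belongs to a union of $2^q$ sets of diameter at most $C/\sqrt p$. Its density is bounded, so $5/16\le C2^qp^{-k/2}$. ∎

*Proof of Theorem 3.3.* Part (i) follows from Lemma D.1 and Theorem 4.3(i), applied with exponent $4r$.

For part (ii), replace $\varepsilon$ by $\max\{\varepsilon,p^{-1/8}\}$. We may assume that this number is small and that $q=q_a(\varepsilon)\le1/\varepsilon$, since the claim is otherwise immediate. Standardizing the logit from Lemma D.2 gives $\Delta_a(q,0)\le C\varepsilon$. Theorem 4.3(ii) then gives $q\ge c/\varepsilon$. ∎

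### D.2 Proofs of Auxiliary Lemmas for Theorems 3.1 and 3.3

*Proof of Lemma D.1.* Fix weights that attain error $\delta$ for all $|\mu|\le M$. Let $X$ be the resulting approximation to $Y\sim N(\mu,1)$. Let $U$ be an independent uniform variable on $[0,\sqrt\delta]$.

The density of $X+U$ at $x$ is $\delta^{-1/2}\,\mathbb P(x-\sqrt\delta<X\le x)$. It differs from the density of $Y+U$ by at most $2\sqrt\delta$. Splitting at $|x-\mu|=1+\delta^{-1/4}$ gives
$$
d_{TV}(X+U,Y+U)\le4\sqrt\delta\,(1+\delta^{-1/4})+\mathbb P(|Y-\mu|>\delta^{-1/4})\le C\delta^{1/4}.
$$
Also $d_{TV}(Y+U,Y)\le\sqrt\delta$. Apply this construction independently to the $k$ coordinates of $\boldsymbol\mu_h$. We obtain a vector $\tilde{\mathbf u}$ within total variation $C\delta^{1/4}$ of $N(\boldsymbol\mu_h,\mathbf I_k)$.

In each coordinate, write $U=\sqrt\delta\sum_{j\ge1}2^{-j}w_j'$ with independent fair digits, and keep the first $\lceil\frac12\log_2p\rceil$ of them. The resulting vector $\hat{\mathbf u}$ satisfies $\|\hat{\mathbf u}-\tilde{\mathbf u}\|^2\le k\delta/p$. It is an affine function of $k(m+\lceil\frac12\log_2p\rceil)$ independent attributes with prevalences in $[a,1-a]$, and its coefficients do not depend on $h$. The logits $\lambda_{i,0}+\boldsymbol\lambda_i^\top\hat{\mathbf u}$ therefore define a BLIP model.

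Two Bernoulli laws whose logits differ by $e$ have Kullback–Leibler divergence at most $e^2/8$. So the conditional laws of $\mathbf y$ given $\hat{\mathbf u}$ and given $\tilde{\mathbf u}$ have divergence at most $M^2k\delta/8$. Pinsker's inequality and the triangle inequality complete the proof. ∎

*Proof of Lemma D.2.* Let $\pi_i(\mathbf u)$ and $\pi_i'(\mathbf w)$ be the success probabilities of response $i$ in the two models. Couple $(\mathbf u,\mathbf y)$ from the Gaussian model with $(\mathbf w,\mathbf y')$ from BLIP, both in class $1$, so that $\mathbb P(\mathbf y\ne\mathbf y')\le\varepsilon$.

Take an $\varepsilon^3$-net $\mathcal N$ of the ball of radius $1/\varepsilon$, with at most $(3\varepsilon^{-4})^k$ points. For each $(\mathbf w_0,\mathbf u_0)\in\{0,1\}^q\times\mathcal N$, form the signs $e_i=\operatorname{sign}(\pi_i'(\mathbf w_0)-\pi_i(\mathbf u_0))$. By Hoeffding's inequality, each of the bounds
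$$
\Big|\sum_ie_i\big(y_i-\pi_i(\mathbf u)\big)\Big|\le\varepsilon^3p,\qquad\Big|\sum_ie_i\big(y_i'-\pi_i'(\mathbf w)\big)\Big|\le\varepsilon^3p
$$
fails with probability at most $2e^{-2\varepsilon^6p}\le2e^{-2/\varepsilon^2}$. There are at most $2^{1/\varepsilon}(3\varepsilon^{-4})^k$ sign vectors. Hence there is an event $\mathcal E$ of probability at least $1-C\varepsilon$ on which all these bounds hold, $\mathbf y=\mathbf y'$, and $\|\mathbf u\|\le1/\varepsilon$.

On $\mathcal E$, use the signs attached to $\mathbf w$ and the net point nearest to $\mathbf u$. This gives
$$
\frac1p\sum_i|\pi_i'(\mathbf w)-\pi_i(\mathbf u)|\le C\varepsilon^3 .
$$
By Assumption 2.1, at least $cp$ indices satisfy $\|\boldsymbol\lambda_i\|^2\ge1/(2M)$. For one of them, $\mathbb E\{|\pi_i'(\mathbf w)-\pi_i(\mathbf u)|1_{\mathcal E}\}\le C\varepsilon^3$. Markov's inequality gives
$$
\mathbb P\big(|\pi_i'(\mathbf w)-\pi_i(\mathbf u)|>\varepsilon^2\big)\le C\varepsilon .
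$$
Since $\mathbb E\exp|\lambda_{i,0}+\boldsymbol\lambda_i^\top\mathbf u|\le C$, we also have $\pi_i(\mathbf u)\in[2\varepsilon,1-2\varepsilon]$ except with probability $C\varepsilon$. Thus the two logits differ by at most $2\varepsilon$, except with probability $C\varepsilon$. The Gaussian logit is normal with variance at least $1/(2M)$, so its density is bounded. The claimed bound on the Kolmogorov distance follows. ∎
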